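# Representation Learning by Self-Interested Decision-Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a shared representation requires some tasks to explore for the benefit of later ones. We ask what happens when every task belongs to a different agent, who minimizes only its own regret and hears about earlier tasks through a mediator. The tasks are $S$ linear bandits of $N$ rounds on the unit ball, drawn from a random $r$-dimensional subspace of $\mathbb R^d$. For long tasks, we determine the regret in excess of that with a known subspace. If all earlier data are disclosed, learning stalls, and every agent pays at least $(d-r)\sqrt N/10$. If data are withheld in the best way, the total is asymptotically $(d-r)\sqrt{2rSN}$, which is $\sqrt2$ times the cooperative optimum. For $d\ge 2r$, the mediator can remove this factor by showing its estimate of the subspace next to a decoy.

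## I. Introduction

A good representation is expensive to learn and cheap to reuse. In the model of Qin et al. [1], a sequence of linear bandit tasks shares an unknown subspace. Their algorithm, SeqRepL, plays some tasks as though nothing had been learned, in order to improve the subspace estimate for later tasks. This presumes that whoever plays one task cares about those that follow.

To see the issue, imagine their running example, the Wisconsin Card Sorting Task, played as a relay. Each participant is scored on their own cards and receives a note from the examiner before starting. The note could contain all earlier results, some of them, or just two candidate rules. Which note is best for the group, and can any note make self-interested participants do as well as a team? We answer both questions in the linear bandit model.

**Related Work.** Regret of order $Sr\sqrt N+d\sqrt{rSN}$ is unavoidable for tasks with a shared representation [3]. Sequential algorithms are given in [1], [2] under task diversity and in [4], [5] without it. In all of these works, one learner controls every task.

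Closest to our question, Banihashem, Collina, and Slivkins [6] study learning failures when each self-interested agent controls an episode of a multi-armed bandit. Burguet and Vives [7] show that public information can stop accumulating when agents buy Gaussian signals. For $r=1$, our full-disclosure limit is an instance of their mechanism.

Inducing exploration by controlling information was proposed in [8]. See [9] for its cost, [10] for linear bandits, and [11] for costly signals. The disclosure of fixed, transitive sets of records is due to Immorlica et al. [12]. In these works each agent acts once. Ours runs an $N$-round experiment on a new task, so the mediator must influence how it experiments. We know of no earlier exact price of self-interest for learning a representation.

Our proofs use local quadratic likelihoods [13], small perturbations of a good action [14], the change-of-measure idea of sequential testing [15], and the log-determinant divergence [16].

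**Paper Contribution.** We compute the total regret in excess of the known-representation regret, in units of $(d-r)\sqrt N$, as $N\to\infty$ and then $S\to\infty$.

| Agents and information | Excess regret | Result |
|---|---|---|
| Cooperative, any policy | at least $(1-o(1))\sqrt{rS}$ | Lemma III.6 |
| Self-interested, all data disclosed | between $S/10$ and $(S+5r)/2$ | Theorem III.7 |
| Self-interested, best withholding of data | $\sqrt{2rS}+O(r)$ | Theorem III.8 |
| Self-interested, best messages ($d\ge2r$) | $(1+o(1))\sqrt{rS}$ | Theorem III.9 |

The last three rows hold for every choice of near-optimal policies by the agents.

**Notation.** We write $n=d-r$ and $\epsilon=N^{-1/4}$. The orthogonal projector onto a subspace $\mathcal X$ is $P_{\mathcal X}$. Scalar functions, such as $x_+=\max\{x,0\}$, act on symmetric matrices through their eigenvalues. The symbols $O_P(1)$ and $o_P(1)$ denote tight sequences and sequences that vanish in probability.

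## II. Problem Setup

Agents $s=1,\dots,S$ act one after another. Agent $s$ takes $N$ actions $x_t$ in the unit ball of $\mathbb R^d$ and receives

$$y_t=x_t^\top\theta_s+\eta_t, \tag{1}$$

where the $\eta_t$ are independent standard Gaussians. Its actions and rewards form its *record*. Its normalized regret is

$$R_s=N^{-1/2}\sum_{t=1}^N\big(\|\theta_s\|-x_t^\top\theta_s\big).$$

*Assumption II.1:* The representation $\mathcal B$ is a uniformly random subspace of dimension $r$, where $1\le r<d$. Given $\mathcal B$, the tasks are independent, with $\theta_s=\varphi_su_s$. Here $u_s$ is a uniform unit vector of $\mathcal B$, and $\varphi_s$ is independent of it and uniform on $[1-\omega,1+\omega]$, with $\omega=1/\log N$. △

As in [1], the length of a task is unknown. We let it concentrate so that the constants do not depend on its law.

A *mediator* sees all completed records. Before task $s$, it sends agent $s$ a message, which is a publicly known randomized function of those records. The agent learns nothing else about the past.

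We call an agent *self-interested* if $\mathbb ER_s$ is within $o(1)$, as $N\to\infty$, of the smallest value it can achieve given the mediator and the earlier agents' policies.

A mediator *withholds data* if agent $s$ receives the records of a fixed set $D_s\subseteq\{1,\dots,s-1\}$, where $i\in D_s$ implies $D_i\subseteq D_s$. Full disclosure is one example. Another is the information pattern of SeqRepL, whose exploring tasks use no earlier data.

Lemmas III.3 and III.4 show that the optimal normalized regret with $\mathcal B$ known tends to $r-1$. We therefore define the *learning cost*

$$C_{S,N}=\sum_{s=1}^S\big(\mathbb ER_s-(r-1)\big).$$

## III. Representation Learning under Self-Interest

We first determine what information costs within one task. We then treat full disclosure, withholding, and decoys.

Unless stated otherwise, $d,r,S$ are fixed and $N\to\infty$. It suffices to consider policies with $\mathbb ER_s=O(1)$ and to argue along subsequences. We thus assume that $\mathbb ER_s\to r-1+c_s$ and that the tight random variables under discussion converge jointly in law. We write $\mathbb E_\infty$ and $\mathbb P_\infty$ for the limit law. Under it, $u_s$ is still uniform in $\mathcal B$ given $\mathcal B$ and the variables of earlier tasks.

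### A. The cost of information in one task

Let $\bar x_s$ be the average action of agent $s$, and let $G_s=\epsilon^2\sum_t(x_t-\bar x_s)(x_t-\bar x_s)^\top$. Since $1-x^\top u_s\ge\frac12\|x-u_s\|^2$ on the ball,

$$R_s\ge\frac{\varphi_s\epsilon^2}{2}\sum_t\|x_t-u_s\|^2=\frac{\varphi_s}{2}\Big(\operatorname{tr}G_s+\frac{\|\bar x_s-u_s\|^2}{\epsilon^2}\Big). \tag{2}$$

In particular, $G_s$ and $(\bar x_s-u_s)/\epsilon$ are tight. The likelihood of a direction $u'$ is

$$\ell_s(u')=\int_{1-\omega}^{1+\omega}\exp\Big(-\frac12\sum_t(y_t-\varphi'x_t^\top u')^2\Big)d\varphi'.$$

*Lemma III.1* **(Local Likelihood):** There is a tight vector $\xi_s$ such that

$$\log\frac{\ell_s(u_s+\epsilon h)}{\ell_s(u_s)}=q_s(h)+o_P(1),\qquad q_s(h)=\xi_s^\top h-\tfrac12h^\top G_sh,$$

uniformly over bounded $h$ with $\|u_s+\epsilon h\|=1$. △

*Proof:* Drop the index $s$. Put $Z=\epsilon^2\sum_t\eta_t\sim\mathcal N(0,1)$ and

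$$\xi=\epsilon\sum_t(x_t-\bar x)\eta_t=\epsilon\sum_t(x_t-u)\eta_t-Z(\bar x-u)/\epsilon.$$

The martingale sum on the right has bounded second moment by (2), so $\xi$ is tight.

Let $u'=u+\epsilon h$. Splitting $x_t=\bar x+(x_t-\bar x)$ shows that the log-likelihood ratio of $(\varphi+\epsilon^2g)u'$ to $\varphi u$ equals

$$Zk-k^2/2+q(\varphi h+\epsilon gu'),\qquad k=\varphi\,\bar x^\top h/\epsilon+g\,\bar x^\top u'.$$

Because $u^\top h=-\epsilon\|h\|^2/2$, we have $\bar x^\top h/\epsilon=O_P(1)$. Also $\bar x^\top u'=1+o_P(1)$. The $q$ term is $q(h)+o_P(1)$ for bounded $g$, and it is at most $\|\xi\|(2\|h\|+\epsilon|g|)$ for all $g$. The range of $g$ expands to $\mathbb R$ in probability, since $\omega/\epsilon^2\to\infty$.

Change variables from $g$ to $k$. By dominated convergence, the integral of the likelihood ratio over $g$ is $(1+o_P(1))\,e^{q(h)}\int e^{Zk-k^2/2}dk$, uniformly over bounded $h$. Dividing by its value at $h=0$ gives the claim. ∎

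We also need a version of the Bernstein–von Mises theorem.

*Lemma III.2* **(Gaussian Posterior):** Let $\psi$ have a fixed, continuous, positive density on a smooth submanifold of a Euclidean space. Suppose that some function of the data is within $O_P(\epsilon)$ of $\psi$. Suppose also that the log-likelihood ratio of a point $\psi+\epsilon h$ of the manifold to $\psi$ is $\xi^\top h-\frac12h^\top Qh+o_P(1)$, uniformly over bounded $h$, with $\xi$ and $Q$ tight. Then:

(a) The posterior mass within distance $K\epsilon$ of $\psi$ tends to one in probability, as $N\to\infty$ and then $K\to\infty$.

(b) In the limit, $Q$ is almost surely positive definite on the tangent space at $\psi$.

(c) For some estimate $\hat\psi$ on the manifold, the posterior law of $(\psi-\hat\psi)/\epsilon$ is within Prokhorov distance $o_P(1)$ of the centered Gaussian on that tangent space with precision $Q$. △

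*Proof:* A posterior draw has the same joint law with the data as $\psi$. It is therefore within $O_P(\epsilon)$ of $\psi$, which proves (a).

On each bounded set, the posterior density in rescaled tangent coordinates is proportional to $(1+o_P(1))f(h)$, where $f(h)=\exp(\xi^\top h-\frac12h^\top Qh)$. By (a), there is $\delta(K)\to0$ such that, for all $K'>K$,

$$\mathbb E_\infty\frac{\int_{K\le\|h\|\le K'}f}{\int_{\|h\|\le K'}f}\le\delta(K).$$

Letting $K'\to\infty$ and then $K\to\infty$ shows that $f$ is almost surely integrable. This proves (b). Together with (a), it also shows that the posterior approaches the Gaussian proportional to $f$. For (c), take a point of the manifold whose distance to the coordinatewise posterior median is minimal up to $\epsilon^2$. ∎

We next measure what a record says about $\mathcal B$. Let $T_s=\mathcal B\cap u_s^\perp$, and let $A_s$ be the restriction of the quadratic form $G_s$ to $T_s$. Fix $D\subseteq\{1,\dots,s-1\}$. For $z\in\mathcal B^\perp$ and linear maps $W:\mathcal B\to\mathcal B^\perp$, define

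$$\begin{aligned}
z^\top F_sz&=\min_{a\in T_s}(a+z)^\top G_s(a+z),\\
J_D(W)&=\sum_{i\in D}(Wu_i)^\top F_i(Wu_i),\\
z^\top\Pi_sz&=\min\{J_D(W):Wu_s=z\}.
\end{aligned}\tag{3}$$

Thus $F_s$ is the information that agent $s$ produces, and $\Pi_s$ is the information that it inherits from $D$.

Call a set $I$ of agents *closed* if its members' messages depend only on records in $I$ and on the mediator's coins. Given these records, the likelihood is proportional to $\prod_{i\in I}\ell_i(u_i)$, because the rules for choosing messages and actions do not depend on the parameters.

*Lemma III.3* **(Lower Bounds for One Task):** Every policy satisfies

$$c_s\ge\tfrac12\mathbb E_\infty\operatorname{tr}F_s+\tfrac12\limsup_N\mathbb E\operatorname{dist}(\bar x_s,\mathcal B)^2/\epsilon^2. \tag{4}$$

If $D\cup\{s\}$ is closed, then also

$$c_s\ge\tfrac12\mathbb E_\infty\big[\operatorname{tr}F_s+\operatorname{tr}(\Pi_s+F_s)^{-1}\big]. \tag{5}$$
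△

*Proof:* The conditional mean squared error of any estimate is at least the trace of the posterior covariance. This trace is lower semicontinuous under weak convergence. We will also use

$$\operatorname{tr}G_s+\operatorname{tr}A_s^{-1}\ge\operatorname{tr}F_s+\operatorname{tr}(A_s+A_s^{-1})\ge\operatorname{tr}F_s+2(r-1). \tag{6}$$

For (4), condition on $\mathcal B$ and the message, and apply Lemma III.2 to $u_s$ on the unit sphere of $\mathcal B$. The limiting posterior covariance is $A_s^{-1}$. Now use

$$\|\bar x_s-u_s\|^2=\|P_{\mathcal B}\bar x_s-u_s\|^2+\operatorname{dist}(\bar x_s,\mathcal B)^2$$

in (2), followed by Fatou's lemma and (6).

For (5), put $I=D\cup\{s\}$. The tuple $(u_i)_{i\in I}$ lies on the manifold of tuples of unit vectors of rank $\min\{r,|I|\}$. Its tangent vectors have the form $h_i=a_i+Wu_i$ with $a_i\in T_i$. The map $(\mathcal B,(u_i))\mapsto(u_i)$ is a proper submersion over this manifold, so the prior density is continuous and positive.

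Lemma III.2 applies with the estimate $(\bar x_i)$ and the precision $\sum_ih_i^\top G_ih_i$. Minimizing over the other coordinates shows that $h_s=a+z$ has precision $h_s^\top G_sh_s+z^\top\Pi_sz$. The $\mathcal B^\perp$ block of its covariance is $(\Pi_s+F_s)^{-1}$, and the $T_s$ block is at least $A_s^{-1}$. Then (2) and (6) give (5). ∎

For upper bounds, we use *probes*. A probe of energy $f>0$ along a unit vector $w$ returns $w^\top u_s/\epsilon$, plus fresh $\mathcal N(0,1/f)$ noise, plus an error that vanishes in every $L^p$.

*Lemma III.4* **(Upper Bounds by Probing):** Every self-interested agent has $c_s\le n$.

Suppose further that its message determines a subspace $\hat{\mathcal B}$ with $P_{\hat{\mathcal B}}-P_{\mathcal B}=o_P(1)$, and let $z=P_{\hat{\mathcal B}^\perp}u_s/\epsilon$. Consider a procedure that is given a unit vector $v=u_s+o_P(1)$, makes a bounded number of adaptive probes of bounded total energy $f$, and outputs $\hat z$. Then

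$$c_s\le\tfrac12\limsup_N\mathbb Ef+\tfrac12\sup_K\limsup_N\mathbb E\min\{K,\|\hat z-z\|^2\}. \tag{7}$$
△

*Proof:* It suffices to construct policies that approach these bounds. Drop the index $s$. All costs are normalized by $\sqrt N$.

*Warm-up.* Play each basis vector $\lceil\sqrt{\omega N}\rceil$ times, and let $v$ be the normalized least-squares estimate. This costs $o(1)$. Moreover, $\|v-u\|=O(\epsilon\omega^{-1/4})$ in every $L^p$.

*Probing.* Play each of $\sqrt{1-\kappa^2}\,v\pm\kappa P_{v^\perp}w$ for $M=\lceil N^{3/4}\rceil$ rounds, where $2M\kappa^2=f\sqrt N$. This costs at most $(1+o(1))f/2+O(N^{1/4}\|v-u\|^2)$, and the last term vanishes in expectation.

Divide the difference of the two mean rewards by $2\kappa\epsilon$ and add $w^\top v/\epsilon$. The result is a probe, with additional error at most $(\omega\|v-u\|+\|v-u\|^2)/\epsilon$.

*Commitment.* Given an estimate $\hat U\perp v$ of $U=P_{v^\perp}u/\epsilon$, play the projection of $v+\epsilon\hat U$ onto the ball in all remaining rounds. This is a unit vector, and projection does not increase the distance to $u$. The cost is thus at most $\frac\varphi2\|\hat U-U\|^2+O(\sqrt N\|v-u\|^4)$. Again the last term vanishes in expectation.

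Probing an orthonormal basis of $v^\perp$ with unit energies now gives total cost $d-1+o(1)$. Hence $c_s\le n$.

For (7), probe an orthonormal basis of $\hat{\mathcal B}\cap v^\perp$ with unit energies and run the given procedure. The spaces $\operatorname{span}(v)$, $\hat{\mathcal B}\cap v^\perp$, and $\hat{\mathcal B}^\perp$ are asymptotically orthogonal and complementary. Also $v^\top u/\epsilon=1/\epsilon+o_P(1)$. Solving for $u/\epsilon$ from its three estimated projections gives

$$\|\hat U-U\|^2\le(1+o_P(1))\big(\chi^2_{r-1}+\|\hat z-z\|^2\big)+o_P(1).$$

*Rare errors.* Before committing, probe an orthonormal basis of $v^\perp$ with energies $\delta$, obtaining an estimate $Y$ of $U$. Project $\hat U$ onto the ball of radius $1/\delta$ around $Y$. If $\|Y-U\|\le1/\delta$, the new error is at most $\min\{\|\hat U-U\|,2/\delta\}$. Otherwise it is at most $2\|Y-U\|$.

Up to a vanishing error, $Y-U\sim\mathcal N(0,I/\delta)$. The second case and the extra probes therefore cost an amount that vanishes as $N\to\infty$ and then $\delta\to0$. This proves (7). ∎

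The two bounds meet when the message consists of raw records. Define

$$\rho(p)=\begin{cases}1-p/2,&0\le p\le1,\\ 1/(2p),&p\ge1.\end{cases}$$

This function is convex and decreasing, and $\rho(p)\le1/(2p)$.

*Lemma III.5* **(Best Response to Raw Data):** If a self-interested agent $s$ receives the records of a closed set $D$, then in the limit

$$F_s=(I-\Pi_s)_+\ \text{ almost surely},\qquad c_s=\mathbb E_\infty\operatorname{tr}\rho(\Pi_s).$$
△

In each direction, the agent raises its precision to one and explores no further.

*Proof:* The map $F\mapsto\operatorname{tr}F+\operatorname{tr}(\Pi_s+F)^{-1}$ is strictly convex where it is finite. At $F=(I-\Pi_s)_+$, its gradient $I-(\Pi_s+F)^{-2}$ is positive semidefinite and orthogonal to $F$. So this is the unique minimizer over $F\succeq0$, with value $2\operatorname{tr}\rho(\Pi_s)$. By (5), it remains to prove $c_s\le\mathbb E_\infty\operatorname{tr}\rho(\Pi_s)$.

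If $|D|<r$, then $\Pi_s=0$, and the claim is $c_s\le n$. Otherwise, the span of $r$ of the vectors $\bar x_i$ estimates $\mathcal B$ within $O_P(\epsilon)$. Apply Lemma III.2 to $(P_{\mathcal B},(u_i)_{i\in D})$. It gives an estimate $\hat{\mathcal B}$ such that, under the limiting posterior,

$$(P_{\mathcal B}-P_{\hat{\mathcal B}})/\epsilon=W+W^\top,\qquad W\sim\mathcal N(0,J_D^{-1}), \tag{8}$$

where $W$ is extended by zero on $\mathcal B^\perp$.

Given $\mathcal B$, the direction $u_s$ is independent of the past. Hence $z=(P_{\mathcal B}-P_{\hat{\mathcal B}})u_s/\epsilon$ has limiting conditional law $\mathcal N(0,\Pi_s^{-1})$. The agent can compute $\Pi_s$ up to $o_P(1)$ from $\hat{\mathcal B}$, $v$, and the pairs $(\bar x_i,G_i)$, because the limiting precision is nonsingular.

Let it probe each estimated eigenvector, with eigenvalue $p$, at energy $(1-p)_+$, skipping probes of zero energy. It estimates that coordinate of $z$ by $(1-p)_+$ times the reading. The limiting squared error is $1/\max\{p,1\}$, so (7) gives the bound. ∎

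Finally, we record a benchmark. Let $\mathcal T=\sum_s\mathbb E_\infty\operatorname{tr}F_s$. Taking $W=zu_s^\top$ in (3) gives $\Pi_s\preceq\sum_{i\in D}(u_i^\top u_s)^2F_i$. Therefore

$$\mathbb E_\infty\operatorname{tr}\Pi_s\le\mathcal T/r. \tag{9}$$

*Lemma III.6* **(Cooperative Lower Bound):** Even if one learner controls all tasks,

$$\liminf_NC_{S,N}\ge nS\sqrt{r/(S+r)}.$$
△

*Proof:* Sum (5) with $D=\{1,\dots,s-1\}$. The inequality $\operatorname{tr}X^{-1}\ge n^2/\operatorname{tr}X$, Jensen's inequality, and (9) give

$$\sum_sc_s\ge\frac12\Big(\mathcal T+\frac{Sn^2}{\mathcal T/r+\mathcal T/S}\Big).$$

Minimizing over $\mathcal T$ completes the proof. ∎

### B. Representation learning with full disclosure

Let $\alpha_1,\alpha_2,\dots$ be independent uniform unit vectors in $\mathbb R^r$. Starting from $\Lambda_0=0$, define

$$\Lambda_s=\Lambda_{s-1}+(1-p_s)_+\,\alpha_s\alpha_s^\top, \tag{10}$$

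where $p_s=0$ for $s\le r$ and $p_s=1/(\alpha_s^\top\Lambda_{s-1}^{-1}\alpha_s)$ for $s>r$.

*Theorem III.7* **(Full Disclosure Stalls):** If self-interested agents receive all earlier records, then for every $s$,

$$\lim_N\mathbb ER_s=r-1+n\,\mathbb E\rho(p_s)\ge r-1+n/10.$$

Moreover, $\lim_NC_{S,N}\le n(S+5r)/2$. △

Thus a late agent still has regret of order $d\sqrt N$. The proof shows that all agents together explore outside $\mathcal B$ no more than $5r$ uninformed agents would. For $r=1$, every agent after the first pays exactly half as much as the first.

*Proof of Theorem III.7:* Identify $\mathcal B$ with $\mathbb R^r$ and $u_s$ with $\alpha_s$. Induction with (3) and Lemma III.5 gives $J_D(W)=\operatorname{tr}(W\Lambda_{s-1}W^\top)$, $\Pi_s=p_sI$, and $F_s=(1-p_s)_+I$. This proves the formula.

Suppose $s>r$ and $p_s<1$. Then (10) increases the trace by $1-p_s$ and the log-determinant by $\log(1/p_s)\ge1-p_s$. Consequently, for $s\ge r$,

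$$\operatorname{tr}\Lambda_s-\log\det\Lambda_s\le r-\log\det\Lambda_r.$$

By Gram–Schmidt,

$$\mathbb E\log\det\Lambda_r=\sum_{i=1}^r\big(\mathbb E\log\chi_i^2-\mathbb E\log\chi_r^2\big).$$

Concavity gives $\mathbb E\log(\chi_i^2/i)\ge\mathbb E\log\chi_1^2>-\log4$ and $\mathbb E\log\chi_r^2\le\log r$. Since $r!\ge(r/e)^r$, the sum is at least $-r(1+\log4)$.

Put $t=\mathbb E\operatorname{tr}\Lambda_s/r$. As $\mathbb E\log\det\Lambda_s\le r\log t$, we obtain

$$t-\log t\le2+\log4<5-\log5,$$

so $t<5$. Now $p_s\le\alpha_s^\top\Lambda_{s-1}\alpha_s$ gives $\mathbb Ep_s\le5$, and hence $\mathbb E\rho(p_s)\ge\rho(5)=1/10$. The upper bound follows from $\rho(p)\le\frac12+\frac12(1-p)_+$ and $\sum_s\mathbb E(1-p_s)_+\le5r$. ∎

### C. Representation learning with withheld data

*Theorem III.8* **(Exact Cost of Withholding):** With self-interested agents, every mediator that withholds data satisfies

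$$\liminf_NC_{S,N}\ge n\big(\sqrt{2rS+r^2}-r\big).$$

Conversely, let the first $S_0=\lceil\sqrt{rS/2}\rceil+r+1$ agents receive nothing, and give their records to all later agents. Then

$$\limsup_NC_{S,N}\le n\big(\sqrt{2rS}+r+2\big).$$
△

Keeping some agents uninformed restores the optimal order, but leaves a factor $\sqrt2$ above Lemma III.6. An uninformed agent spends half of its excess regret on exploration. The other half is residual error, which helps nobody.

*Proof of Theorem III.8:* For $\beta\in(0,1)$ and $p\ge0$,

$$\rho(p)\ge(1-\beta)(1-p)_++\beta-\beta^2p/2.$$

Indeed, the difference is $p(1-\beta)^2/2$ for $p\le1$ and $(1-\beta p)^2/(2p)$ for $p\ge1$. Each $D_s$ is closed, so Lemma III.5 and (9) give

$$\sum_sc_s\ge nS\beta+\Big(1-\beta-\frac{S\beta^2}{2r}\Big)\mathcal T.$$

The choice $\beta=(\sqrt{2rS+r^2}-r)/S$ makes the bracket vanish.

For the upper bound, each uninformed agent has $c_s=n$ and $F_s=I$. Let $\Lambda=\sum_{i\le S_0}\alpha_i\alpha_i^\top$. Multiplying its summands by independent $\chi_r^2$ variables gives a standard Wishart matrix with conditional mean $r\Lambda$. The inverse of that matrix has mean $I/(S_0-r-1)$. By convexity of the inverse,

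$$\mathbb E\Lambda^{-1}\preceq\frac{r}{S_0-r-1}I. \tag{11}$$

Each later agent therefore has

$$c_s\le\frac n2\,\mathbb E\,\alpha_s^\top\Lambda^{-1}\alpha_s\le\frac{nr}{2(S_0-r-1)}.$$

Summing over the agents completes the proof. ∎

### D. Representation learning with decoys

An agent who must choose between two separated candidates has an error probability that decays exponentially in its probing energy. Almost all of its excess regret is then spent on exploration. Our mediator creates this situation on purpose. It needs no knowledge of the agents' policies.

> **Algorithm 1: Disclosure with Decoys** (for $d\ge2r$ and large $S$)
>
> **Input:** $\lambda\in(0,1)$. Set $\Delta=\log S$, $f_*=8\log\Delta/\Delta^2$, $S_0=\lceil\lambda\sqrt{rS}\rceil$, and $S_1=\lceil n\sqrt{rS}/f_*\rceil$.
>
> **Blind phase:** Send nothing to the first $S_0$ agents. Draw $\mathcal C$ from the posterior of $\mathcal B$ given their records.
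>
> **Decoy phase:** For each of the next $S_1$ agents, draw a fresh uniform isometry $V_s:\mathcal C\to\mathcal C^\perp$. Set $\mathcal C_s=\{\cos(\Delta\epsilon)y+\sin(\Delta\epsilon)V_sy:y\in\mathcal C\}$. Send $\mathcal C$ and $\mathcal C_s$ in random order.
>
> **Transfer phase:** Send the records of the first two phases to every remaining agent.

*Theorem III.9* **(Decoys Attain the Cooperative Optimum):** Under Algorithm 1, all self-interested policies satisfy

$$\limsup_NC_{S,N}\le(1+\lambda+o(1))\,n\sqrt{rS}\qquad\text{as }S\to\infty.$$
△

Since $\lambda$ is arbitrary, this matches Lemma III.6. To leading order, a single message per agent is worth as much as control over every action.

*Proof of Theorem III.9:* We always let $N\to\infty$ first. Estimates in $S$ are uniform over agents, policies, and subsequences.

Put $\sigma=\|P_{\mathcal C}-P_{\mathcal B}\|/\epsilon$. Given the blind records, $\mathcal B$ and $\mathcal C$ are independent posterior draws. Thus (8) and (11) give

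$$\mathbb E_\infty\sigma^2=O(S^{-1/2}). \tag{12}$$

Steps 1–3 concern an agent $s$ in the decoy phase.

*Step 1: The agent's regret.* Call the two listed subspaces $\hat{\mathcal B}$ and $\hat{\mathcal B}'$. In the notation of Lemma III.4, set $z'=P_{\hat{\mathcal B}^\perp}P_{\hat{\mathcal B}'}v/\epsilon$. In the limit, $\|z'\|=\Delta$, and $z$ is within $\sigma$ of either $0$ or $z'$.

Fix $\gamma\in(0,1/8)$ and probe along $z'$ with energy $f_*/(1-2\gamma)^2$. If the reading is within $\gamma\Delta$ of $0$ or $\Delta$, output the corresponding candidate. Otherwise, probe again with energy $16f_*$ and output the candidate nearer to the new reading.

Suppose $\sigma\le1$ and $\gamma\Delta\ge2$. A wrong output requires noise of at least $(1-2\gamma)\Delta$ toward the wrong candidate in the first probe, or at least $\Delta/4$ in the second. Each event has probability at most $e^{-\Delta^2f_*/2}=\Delta^{-4}$. The second probe is needed only if the first noise exceeds $\gamma\Delta/2$ in magnitude, which has probability $o(1)$.

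By (12), the limiting mean squared error is $O(\Delta^{-2}+\Delta^2S^{-1/2})=o(f_*)$. Since $\gamma$ is arbitrary, (7) gives

$$c_s\le(1+o(1))f_*/2. \tag{13}$$

*Step 2: The agent tells the candidates apart.* Let $\mathcal A$ be the event that $\bar x_s$ is strictly closer to $\mathcal C$ than to $\mathcal C_s$. Outside $\mathcal A$, we have $\operatorname{dist}(\bar x_s,\mathcal B)/\epsilon\ge\Delta/2-\sigma-o_P(1)$. Equations (4), (12), and (13), with Markov's inequality, yield

$$\mathbb E_\infty\operatorname{tr}F_s\le(1+o(1))f_*,\qquad\limsup_N\mathbb P(\mathcal A^c)=O(\Delta^{-4}\log\Delta). \tag{14}$$

Let $\mathcal X$ be an $r$-dimensional subspace determined by $(\mathcal B,\mathcal C,V_s)$. Write $\mathbb P_{\mathcal X}$ for the joint law of these variables, the message, and record $s$, when task $s$ is drawn from $\mathcal X$ instead of $\mathcal B$. The agent's policy is unchanged.

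Let $H_{\mathcal X}$ rotate the principal vectors of $\mathcal B$ onto those of $\mathcal X$. Then $\|H_{\mathcal X}-I\|\le2\|P_{\mathcal X}-P_{\mathcal B}\|$. For unit $y\in\mathcal B$, we also have $H_{\mathcal X}y=P_{\mathcal X}y+O(\|P_{\mathcal X}-P_{\mathcal B}\|^2)$.

To compare $\mathbb P$ with $\mathbb P_{\mathcal C}$, couple $u_s$ with $u'=H_{\mathcal C}u_s$. We have

$$x^\top(u'-u_s)=(x-u_s)^\top(u'-u_s)-\tfrac12\|u'-u_s\|^2.$$

Condition on the subspaces, the message, and the task. The Kullback–Leibler divergence between the two record laws is half the expected sum of squared differences of mean rewards. By (2), it is $O(\sigma^2\mathbb E[R_s\mid\cdot]+\sigma^4)$. Pinsker's inequality and Cauchy–Schwarz then bound the total variation distance between $\mathbb P$ and $\mathbb P_{\mathcal C}$ by $O(\sqrt{\mathbb E\min\{1,\sigma^2\}})$. In the limit this is $O(S^{-1/4})$.

As a posterior draw, $\mathcal C$ is exactly uniform. The law of $(\mathcal C,\mathcal C_s)$ is therefore the unique orthogonally invariant law on pairs whose principal angles all equal $\Delta\epsilon$. In particular, it is exchangeable, so $\mathbb P_{\mathcal C_s}(\mathcal A)\le\mathbb P_{\mathcal C}(\mathcal A^c)$. With (14), we obtain

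$$\limsup_N\mathbb P_{\mathcal C_s}(\mathcal A)=O(\Delta^{-4}\log\Delta). \tag{15}$$

*Step 3: The information produced.* Suppose $\mathcal X$ is the graph over $\mathcal B$ of $\epsilon W$, with $W$ tight, and put $z=Wu_s$. The density of $\mathbb P_{\mathcal X}$ with respect to $\mathbb P$ is

$$L_{\mathcal X}=\frac{\int\ell_s(H_{\mathcal X}y)\,dy}{\int\ell_s(y)\,dy},$$

with both integrals over the unit sphere of $\mathcal B$. For $y=u_s+\epsilon a$ with $\|a\|\le K$, we have $H_{\mathcal X}y=u_s+\epsilon(a+z)+o_P(\epsilon)$.

Restrict both integrals to these $y$. This can only decrease the numerator. By Lemma III.2(a), applied as in the proof of (4), its relative effect on the denominator vanishes as $K\to\infty$. Lemma III.1 and Gaussian integration give

$$L_{\mathcal X}\ge\frac{\int_{T_s}e^{q_s(a+z)}da}{\int_{T_s}e^{q_s(a)}da}-o_P(1)=e^{\zeta^\top z-z^\top F_sz/2}-o_P(1),$$

where $\zeta$ is tight and does not depend on $\mathcal X$.

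Now let $\mathcal C_s$ be the graph of $\epsilon W$, and let $\mathcal X'$ be the graph of $-\gamma\epsilon W$. The linear terms cancel in the product

$$L_{\mathcal C_s}^{\gamma/(1+\gamma)}L_{\mathcal X'}^{1/(1+\gamma)}\ge e^{-\gamma z^\top F_sz/2}-o_P(1).$$

By Hölder's inequality, the integral of the left side over $\mathcal A$ is at most $\mathbb P_{\mathcal C_s}(\mathcal A)^{\gamma/(1+\gamma)}$. Using (14) and (15),

$$\mathbb P_\infty\big(z^\top F_sz<(1-\gamma)\Delta^2f_*\big)\le o(1)+\Delta^{4\gamma(1-\gamma)}\,O(\Delta^{-4}\log\Delta)^{\gamma/(1+\gamma)}.$$

This tends to zero as $S\to\infty$, because $1-\gamma<1/(1+\gamma)$.

Under the limit law, $\mathcal C=\mathcal B$ and $\|z-\Delta w_s\|\le\sigma$, where $w_s=V_su_s$. Put $X_s=F_s/f_*\succeq0$. We have shown that $\mathbb E_\infty\operatorname{tr}X_s\le1+o(1)$. Since $\gamma$ is arbitrary, we have also shown that $(1-w_s^\top X_sw_s)_+\to0$ in probability as $S\to\infty$.

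It follows that $w_s^\top X_sw_s\to1$ and $\operatorname{tr}X_s-w_s^\top X_sw_s\to0$, both in $L^1$. Positive semidefiniteness controls the off-diagonal block, so

$$\mathbb E_\infty\|F_s/f_*-w_sw_s^\top\|\to0. \tag{16}$$

*Step 4: The total cost.* Under the limit law and given $\mathcal B$, the vectors $u_s$ and $w_s$ of the decoy phase are all independent. They are uniform on the unit spheres of $\mathcal B$ and $\mathcal B^\perp$, respectively. Thus $(w_s^\top Wu_s)^2$ has mean $\|W\|_F^2/(nr)$.

By (16) and the law of large numbers, the decoy phase contributes

$$(1+o_P(1))\frac{S_1f_*}{nr}\|W\|_F^2=(1+o_P(1))\sqrt{S/r}\,\|W\|_F^2$$

to $J_D(W)$, uniformly in $W$, as $S\to\infty$. Here $D$ is the closed set formed by the first two phases.

Let $\mu$ be the smallest eigenvalue of $J_D$. The blind phase ensures $1/\mu\le\operatorname{tr}\Lambda^{-1}$. The variables $S_0\operatorname{tr}\Lambda^{-1}$ converge in probability to $r^2$, and by (11) their means are at most $r^2+o(1)$. They are therefore uniformly integrable, and so is $\sqrt S/\mu$. Hence $\mathbb E_\infty[1/\mu]\le(1+o(1))\sqrt{r/S}$.

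Each agent in the transfer phase has $\Pi_s\succeq\mu I$, so Lemma III.5 gives $c_s\le(1+o(1))\frac n2\sqrt{r/S}$. Adding the three phases and using (13),

$$\sum_sc_s\le nS_0+(1+o(1))\Big(\frac{S_1f_*}{2}+\frac n2\sqrt{rS}\Big)=(1+\lambda+o(1))\,n\sqrt{rS}.$$

This completes the proof. ∎

## IV. A Case Study at Finite Horizon

The preceding results let $N$ grow before $S$. We now show that a stall can be exact and permanent at a fixed $N$. We replace Assumption II.1 by a prior that is already accurate to order $N^{-1/4}$ in each coordinate.

Let $r\ge2$ and $\theta_s=(\alpha_s,W\alpha_s)$. Here $\alpha_s=(1,a_s)$, the $a_s$ are independent uniform unit vectors in $\mathbb R^{r-1}$, and $W\in\mathbb R^{n\times r}$ has independent $\mathcal N(0,1/(8\sqrt N))$ entries.

*Theorem IV.1* **(A Permanent Stall):** Let $N\ge n^2$, and let every agent minimize its expected regret exactly. Under any mediator, all records are independent of $W$, and $\mathbb ER_s\ge n/13$ for every $s$. △

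An agent who knew $W$ would have $\mathbb ER_s=O(r)$ [17]. Thus some assumption on the prior is necessary in Theorems III.8 and III.9.

*Proof of Theorem IV.1:* We show by induction that all actions lie in $\mathbb R^r\times\{0\}$. If this holds before task $s$, the message is independent of $W$. Then $z=W\alpha_s\sim\mathcal N(0,\nu I)$, with $\nu=1/(4\sqrt N)$, independently of $a_s$ and the message.

Write actions as $(b_t,x_t',x_t'')\in\mathbb R\times\mathbb R^{r-1}\times\mathbb R^n$. Suppose a policy has $\mathcal E=\mathbb E\sum_t\|x_t''\|^2>0$. Modify it to play

$$\Big(\sqrt{b_t^2+\|x_t''\|^2},\ x_t',\ 0\Big).$$

The first coordinate of $\theta_s$ is known. The modified policy can therefore simulate the original feedback exactly, using an independent copy of $z$. It gains at least $\mathcal E/2$ from the first coordinate and loses $\mathbb E\sum_tz^\top x_t''$.

Given $a_s$ and the past, $z$ is Gaussian with covariance

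$$\Big(\nu^{-1}I+\sum_{j<t}x_j''x_j''^\top\Big)^{-1}\succeq\nu I-\nu^2\sum_{j<t}x_j''x_j''^\top.$$

Its conditional mean thus has second moment at most $\nu^2\mathcal E$. By Cauchy–Schwarz, the loss is at most $\nu\sqrt N\mathcal E=\mathcal E/4$. The modification is strictly better, which completes the induction.

Each round now has regret at least

$$\sqrt{2+\|z\|^2}-\sqrt2\ge\frac{\|z\|^2-\|z\|^4/8}{2\sqrt2}.$$

Finally, $\mathbb E\|z\|^2=n\nu$ and $\mathbb E\|z\|^4\le3n^2\nu^2\le3n\nu/4$. Multiplying by $\sqrt N$ gives $\mathbb ER_s\ge n/13$. ∎

## V. Concluding Remarks

We have determined the cost of learning a shared representation when each task serves only itself. Full disclosure stalls learning, the best withholding of data loses a factor $\sqrt2$, and decoys attain the cooperative optimum. The exact constants concern one context, a uniform prior, and the limit of long tasks, and the decoy result requires $d\ge2r$. We have not determined how long the stall lasts under the uniform prior at a fixed $N$. It also remains open how a mediator should induce agents to detect hidden context changes.
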